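\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bin}{\mathrm{Bin}}

\begin{document}

\title{Optimal Equal-Split Power Allocation over Identical Gilbert-Elliott Channels Can Skip Better Channels and Is NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter splits its power equally over a subset of $N$ independent, identical, positively correlated Gilbert-Elliott channels, and observes only the channels it uses. It maximizes expected discounted throughput, with no penalty for using a bad channel. With two channels, or with a subset of prescribed size, it is optimal to use the channels most likely to be good. We show that this structure does not extend to the general problem. For Shannon rates at any fixed power, and for any binary word of length $\nu$, we construct a system with $\nu^{O(1)}$ channels in which every optimal first action uses and skips consecutively ranked channels according to that word. For Shannon rates at any fixed rational power, with the transition probabilities, discount factor and initial beliefs as input, it is NP-hard to find an optimal action or to approximate the value within a factor $1\pm N^{-1/5}$. The examples have slowly varying channels and discount factors close to one. In the other direction, if the discount factor is at most $1/2$, we prove for every $N$ that no optimal action skips a better channel.
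\end{abstract}

\section{Introduction}

A transmitter with several fading channels can concentrate its power on a few of them or spread it over many. When the channels have memory and only the used ones return feedback, this choice also determines what the transmitter knows in later slots. Tang, Mansourifard and Krishnamachari \cite{tang} studied the trade-off for two identical Gilbert-Elliott channels. Their optimal policy always powers the channel that is more likely to be good, and a threshold decides whether the other channel joins it. They proposed an extension to more channels, and mentioned the Whittle index as a fallback should the general problem prove intractable. The natural extension of their policy ranks the channels by the probability of being good and powers those above a cutoff. In this paper we ask whether that extension is optimal.

Earlier work gives reasons to expect so. If exactly $k$ identical, positively correlated channels are used in each slot, the best $k$ are optimal. This was proved for $k=1$ in \cite{ahmad} and for all $k$ in \cite{ahmadliu}. The Whittle index ranks identical channels in the same way \cite{liuzhao}. The model of \cite{tang} was extended by penalties in \cite{jiang}, and by equal splitting over $N$ channels in \cite{li}, where a threshold structure is described for $N=3$ and larger $N$ is left open. The negative results we know concern other models. The best $k$ channels can be suboptimal when fewer channels may be used than are sensed \cite{wang,liuliu}, and index policies can be suboptimal for non-identical channels \cite{guha}. Restless bandits with general arms are PSPACE-hard \cite{papa}. None of these results covers identical two-state channels with a given physical rate function.

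Our contributions for the equal-split model without penalties are as follows. (1) We prove that every optimal action respects the ranking, for every $N$, under an explicit bound on the discount factor and the channel memory (Theorem~\ref{thm:ordered}). (2) For every smooth concave rate function with nonzero curvature at zero, we construct systems whose optimal policies solve a given number partitioning problem (Theorem~\ref{thm:partition}). (3) We deduce that, for such rates, optimal actions can use and skip channels in any prescribed pattern (Theorem~\ref{thm:pattern}). (4) We show that for Shannon rates the problem is NP-hard (Theorem~\ref{thm:hard}).

The partitioning problem arises as a problem of testing a series system in a limited number of rounds. Related testing problems are known to be NP-hard \cite{agnetis,harris}, and \cite{harris} also reduces from 3-Partition. Our main task is to make the test costs, the stopping rule and the deadline arise from power allocation alone.

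\section{Problem Formulation}

\subsection*{A. Channel model and assumptions}

There are $N$ independent channels, each good or bad in every slot $t=1,2,\dots$. A good channel is good in the next slot with probability $\lambda_1$, and a bad one with probability $\lambda_0$. We assume $0<\lambda_0\le\lambda_1\le1$ and put $\alpha=\lambda_1-\lambda_0$. At the end of a slot, exactly the channels that received power report their states.

\subsection*{B. Power allocation strategies}

An action is a nonempty set $S$ of channels. If $|S|=k$, each member receives power $P/k$, and delivers $R_k>0$ units of data if it is good and nothing otherwise. As in \cite{li}, we assume that
\begin{equation}\label{eq:rates}
R_k \text{ is strictly decreasing and } kR_k \text{ is strictly increasing in } k.
\end{equation}
For $N=2$ this is the model of \cite{tang}, with $R_h=R_1$ and $R_l=R_2$.

\begin{definition}
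The rates are \emph{smooth} if $R_k=r(P/k)$, where $r\in C^3[0,P]$ is strictly increasing and concave, $r(0)=0$ and $r''(0)<0$. \emph{Shannon rates} are the case $r(x)=\ln(1+x)$.
\end{definition}

Smooth rates satisfy (\ref{eq:rates}), because $r(x)/x=\int_0^1r'(xs)\,ds$ is strictly decreasing.

\subsection*{C. POMDP formulation}

The belief $p_i$ is the conditional probability that channel $i$ is good in the current slot. The belief of a used channel becomes $\lambda_1$ or $\lambda_0$ according to its report. That of an unused channel becomes $T(p_i)=\lambda_0+\alpha p_i$. After one slot the belief vector $\vec p$ therefore lies in $[\lambda_0,\lambda_1]^N$, and we consider only such vectors.

A policy $\pi$ is a deterministic rule that maps the history to an action. Let $V^\pi(\vec p)$ be its expected throughput, with slot $t$ weighted by $\beta^{t-1}$, $0\le\beta<1$, and let $V=\max_\pi V^\pi$. By the standard theory \cite{smallwood,ross},
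\[
V(\vec p)=\max_S V_S(\vec p),\qquad
V_S(\vec p)=R_{|S|}\sum_{i\in S}p_i+\beta\,\E\,V(\vec p'),
\]
where $\vec p'$ is the next belief under $S$. A maximizing $S$ is called an optimal action, and a policy that always takes optimal actions is optimal. The values $V^{(h)}$ for horizon $h$ satisfy the corresponding recursion with $V^{(0)}=0$, and converge to $V$.

\begin{definition}
An action $S$ is \emph{ordered} at $\vec p$ if $p_j\ge p_i$ whenever $j\in S$ and $i\notin S$.
\end{definition}

\section{Structure of the Optimal Policy}

We first establish the part of the two-channel structure that extends to all $N$. Subsections A and B need only (\ref{eq:rates}).

\subsection*{A: Properties of the value function}

\begin{lem}\label{lem:basic}
The functions $V^{(h)}$ and $V$ are symmetric, and are nondecreasing and convex in each coordinate.
\end{lem}
\begin{proof}
Suppose this holds for $V^{(h)}$. If $i\in S$, then $V_S^{(h+1)}$ is affine in $p_i$ with nonnegative slope. If $i\notin S$, it depends on $p_i$ through an average of nondecreasing convex functions of $T(p_i)$. The maximum over $S$ keeps both properties and is symmetric. Now use induction and let $h\to\infty$.
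\end{proof}

\begin{lem}\label{lem:mean}
For a finite or infinite horizon, an optimal action $S$ contains every channel whose belief is at least the mean belief $\bar p$ of the members of $S$.
\end{lem}
\begin{proof}
The immediate reward is $kR_k\bar p$ with $k=|S|$. By (\ref{eq:rates}), adding such a channel increases it strictly. By convexity, observing one more channel does not decrease the expected future value.
\end{proof}

In particular a best channel is always used, so for $N=2$ every optimal action is ordered.

\begin{lem}\label{lem:slope}
Let $\vec p,\vec q$ differ only in coordinate $i$, with $q_i\ge p_i$, and let at least $g$ of the other coordinates equal $\lambda_1$. Then
\[
V(\vec q)-V(\vec p)\le(q_i-p_i)\,c(g),\qquad
c(g)=\sum_{t\ge0}(\alpha\beta)^t\,\E R_{1+\Bin(g,\lambda_1^t)}.
\]
\end{lem}
\begin{proof}
We use induction on the horizon and then pass to the limit. Note that $c(g)=R_{g+1}+\alpha\beta\,\E c(G)$, where $G\sim\Bin(g,\lambda_1)$. Let $S$ be optimal at $\vec q$. It suffices to bound $V_S(\vec q)-V_S(\vec p)$. By Lemma~\ref{lem:mean}, $S$ contains the $g$ channels, and the number of them that report good is distributed as $G$.

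If $i\notin S$, the induction hypothesis bounds the difference by $(q_i-p_i)\alpha\beta\,\E c(G)$. If $i\in S$, then $|S|\ge g+1$, and $V_S$ is affine in coordinate $i$ with slope at most $R_{g+1}+\alpha\beta\,\E c(G)$.
\end{proof}

\subsection*{B: When optimal actions are ordered}

The next proof exchanges two channels, as is common in work on myopic sensing \cite{ahmad,ahmadliu,liuliu}.

\begin{thm}\label{thm:ordered}
If $\alpha\beta(1+\lambda_1)\le\lambda_1$, then every optimal action is ordered, for every $N$. The condition holds whenever $\beta\le1/2$ or $\lambda_1\le2\lambda_0$.
\end{thm}
\begin{proof}
Suppose that $S$ is optimal, $j\in S$, $i\notin S$ and $x=p_i>p_j=y$. Let $k=|S|$, and let $\bar p$ be the mean belief in $S$. Lemma~\ref{lem:mean} gives $y<x<\bar p$.

For $u,v\in[0,1]$, let $F(u,v)$ be the expectation of $V$ when channels $j,i$ have next beliefs $T(u),T(v)$ and the others are updated as under $S$. By Lemma~\ref{lem:basic}, $F$ is symmetric, and nondecreasing and convex in each argument. Replacing $j$ by $i$ in $S$ changes $V_S$ by $R_k(x-y)+\beta\Delta$, where
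\begin{align*}
\Delta&=xF(1,y)+(1-x)F(0,y)-yF(1,x)-(1-y)F(0,x)\\
&=(x-y)[F(1,y)-F(0,y)]-(1-y)[F(0,x)-F(0,y)]-y[F(1,x)-F(1,y)].
\end{align*}
Convexity gives $(1-y)[F(0,x)-F(0,y)]\le(x-y)[F(0,1)-F(0,y)]$. Also $F(0,1)=F(1,0)\le F(1,y)$. Hence, by Lemma~\ref{lem:slope},
\[
\Delta\ge-y[F(1,x)-F(1,y)]\ge-y\alpha(x-y)\,\E c(1+G),
\]
where $G$ counts the good reports from $S\setminus\{j\}$.

The variable $Z=\Bin(1+G,\lambda_1^t)$ is a sum of $k$ independent Bernoulli variables $Z_l$, and $\E Z\ge\lambda_1^tk\bar p$. Since $1+Z-Z_l\le\min(1+Z,k)$,
\[
\E Z\cdot\E\frac1{\min(1+Z,k)}\le\sum_l\E\frac{Z_l}{1+Z-Z_l}=\Pr[Z\ge1]\le1.
\]
By (\ref{eq:rates}), $R_{1+Z}\le kR_k/\min(1+Z,k)$, so $\E R_{1+Z}\le R_k/(\lambda_1^t\bar p)$. Summing over $t$ gives
\[
y\alpha\beta\,\E c(1+G)\le R_k\,\frac{y}{\bar p}\,\frac{\alpha\beta}{1-\alpha\beta/\lambda_1}<R_k.
\]
The exchange is thus a strict improvement, which is a contradiction.
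\end{proof}

\subsection*{C: A family of systems}

From now on, fix $P>0$ and smooth rates. Let $a_1,\dots,a_n$ be positive integers and let $K\ge2$. For an assignment $\vec t=(t_1,\dots,t_n)$ of these numbers to slots, put
\begin{equation}\label{eq:Q}
Q(\vec t)=\sum_{i<i':\,t_i=t_{i'}}a_ia_{i'}
=\frac12\sum_s\Big(\sum_{i:\,t_i=s}a_i\Big)^2-\frac12\sum_ia_i^2.
\end{equation}
Let $Q^*$ be the minimum of $Q$ over $\{1,\dots,K\}^n$. If the numbers can be split into $K$ parts of equal sum, the minimizers are exactly these splits.

We build a system whose optimal policy minimizes $Q$. The transmitter starts with $m$ channels that are very likely good. Of these, $n$ are slightly doubtful, with failure probabilities proportional to the $a_i$. New good channels accumulate in a large reserve. Finding them requires a scan, which spreads the power so thinly that a whole slot is lost.

Two plans will be almost tied. If all $m$ channels are good, it is best to wait a long time before scanning. If any is bad, it is best to scan in slot $K+1$. The doubtful channels must therefore be tried in the first $K$ slots, until a bad one is found. A trial wastes power only if the channel is bad, and one bad report settles the choice. The avoidable waste thus comes from trying two bad channels in the same slot, and to leading order it is proportional to $Q$.

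\emph{Loss.} For real $k\ge1$ define
\[
f(k)=\frac{k\,r(P/k)}{Pr'(0)},\qquad d(k)=1-f(k),\qquad
\kappa=-\frac{Pr''(0)}{2r'(0)}>0,
\]
and put $d(0)=1$. Then $0<f<1$, $f$ is increasing and $f(k)/k$ is decreasing. We have $d(k)=\varphi(1/k)$ for the $C^2$ function $\varphi(z)=1-\int_0^1r'(Pzs)\,ds/r'(0)$, which has $\varphi(0)=0$ and $\varphi'(0)=\kappa$. Hence
\begin{equation}\label{eq:d}
d(k)=\kappa/k+O(k^{-2}),\qquad d(k-1)-d(k)=\kappa/k^2+O(k^{-3}).
\end{equation}
A slot that uses $k$ channels, $g$ of them good, has \emph{loss} $\ell=1-gf(k)/k\in[0,1]$. The monotonicity properties give
\begin{equation}\label{eq:loss}
\max\{1-g/k,\ d(g)\}\le\ell\le1-g/k+d(k).
\end{equation}
If at least $b\ge1$ used channels are bad and $g\le m-b$, then $gf(k)/k\le gf(g+b)/(g+b)\le(m-b)f(m)/m$. In that case
\begin{equation}\label{eq:dilute}
\ell\ge d(m)+bf(m)/m.
\end{equation}

\emph{Parameters.} Let $D\ge\max\{K,\sum_ia_i\}$ be an integer that exceeds a sufficiently large constant depending only on $r$ and $P$. All constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $r$ and $P$. The notation $o(1)$ refers to $D\to\infty$, uniformly in the $a_i$, in $K$ and in the policy. Set
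\[
U=K+1,\quad \varepsilon=D^{-4},\quad m=D^{30},\quad N=m^{30},\quad
\eta=m^{-4/3},\quad \xi=m\eta=\varepsilon^2D^{-2}.
\]
Choose any $\delta$ with $|\delta-d(m)|\le m^{-3}$, and define $W,H,\mu,C$ by
\begin{equation}\label{eq:par}
2\delta W=1+3\delta U-\frac1{4m},\qquad H=\frac{W^4}{U^3},\qquad
\mu=\frac{\kappa W^2}{\delta U^3},\qquad C=2+(3U-1)\delta.
\end{equation}
Then $m\delta=\kappa+o(1)$, $\delta W=\frac12+o(1)$ and $U^3=O(m^{0.1})$. So $W$ has order $m$, $H$ is $\Omega(m^{3.9})$ and $O(m^4)$, and $\mu$ is $\Omega(m^{2.9})$ and $O(m^3)$. The system has
\[
\beta=1-1/H,\qquad \lambda_0=\mu/N,\qquad \lambda_1=1-N^{-2}.
\]
Its channels differ only in their initial beliefs $\vec p$:
\begin{itemize}
\item the \emph{test} channels $i=1,\dots,n$ have beliefs $1-\varepsilon a_i$;
\item $m-n$ \emph{strong} channels have belief $\lambda_1$;
\item $N-m$ \emph{reserve} channels have belief $\lambda_0$.
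\end{itemize}
With $\ell_t$ the loss in slot $t$, define the scaled loss $X=m\big(\sum_t\beta^{t-1}\ell_t-C\big)$. Then $|X|=O(m^5)$ and
\begin{equation}\label{eq:VX}
V^\pi(\vec p)=Pr'(0)\big(H-C-\E_\pi X/m\big).
\end{equation}
We will use repeatedly that $\beta^t=1-O(\eta)$ for $t\le8W$. Also, the slots after $m^5$ have total weight $H\beta^{m^5}\le He^{-\Omega(m)}=O(\eta)$.

\subsection*{D: Properties of the loss}

We begin with a deterministic version of scanning. A \emph{schedule from $u$} is a finite or infinite sequence of slots $u=u_1<u_2<\cdots$. Each scheduled slot is charged $1$. Each other slot after $u$ is charged $\kappa/(\mu u_i)$, where $u_i$ is the latest scheduled slot before it. Let $\Lambda(u)$ be the infimum of the total charge, discounted to slot $u$. Put
\[
A_u=\frac{H\kappa}{\mu u}=\frac{\delta W^2}{u},\qquad
B_u=2A_u\sqrt{\frac uH}=\frac{2\delta U^{3/2}}{\sqrt u}\le1.
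\]

\begin{lem}\label{lem:schedule}
For integers $1\le u\le8W$, we have $\Lambda(u)=\min\{1+A_u,\,2+B_u\}+O(\eta)$.
\end{lem}
\begin{proof}
Let $v$ be the number of slots strictly between the first two scheduled slots. For every $u\ge1$,
\[
\Lambda(u)=1+\beta\inf_{0\le v\le\infty}\Gamma(v),\qquad
\Gamma(v)=(1-\beta^v)A_u+\beta^v\Lambda(u+v+1),
\]
with $\Gamma(\infty)=A_u$. Since $\Lambda\ge1$, it follows that
\begin{equation}\label{eq:crude}
1+\beta\min\{1,A_u\}\le\Lambda(u)\le1+A_u\qquad(u\ge1).
\end{equation}
Now let $u\le8W$ and $z=\sqrt{uH}$. Both $z/H$ and $(u+1)A_u/H$ are $O(\eta)$, and $zA_u/H=uA_u/z=B_u/2$. It suffices to show that $\inf\Gamma=\min\{A_u,1+B_u\}+O(\eta)$.

For the upper bound, use $\Gamma(\infty)=A_u$ and, by (\ref{eq:crude}),
\[
\Gamma(\lceil z\rceil)\le(z+1)A_u/H+1+uA_u/z=1+B_u+O(\eta).
\]
For the lower bound, first let $v\le4z$ and put $u'=u+v+1$. From $1-\beta^v\ge v\beta^v/H$ and (\ref{eq:crude}),
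\[
\Gamma(v)\ge\beta^{v+1}\big[vA_u/H+1+\min\{1,uA_u/u'\}\big]\ge1+B_u-O(\eta).
\]
The last step uses $\beta^{v+1}=1-O(\eta)$, $B_u\le1$, and the AM--GM inequality $u'A_u/H+uA_u/u'\ge B_u$.

If $v>4z$, use $\Gamma(v)\ge1+(1-\beta^v)(A_u-1)$. When $A_u\le1$ this is at least $A_u$. When $A_u>1$ it is at least $1+B_u-2z/H$, because $1-\beta^v\ge1-e^{-4z/H}\ge2z/H$.
\end{proof}

For $0\le j\le n$, define
\[
Y_j(u)=m\big[(u-1)d(m-j)+\Lambda(u)-C\big].
\]
This represents the scaled loss of using $m-j$ good channels until a first scan in slot $u$. Let $\gamma=\frac15\min\{1,\kappa/U\}$, so that $\gamma=\Omega(1/D)$.

\begin{lem}\label{lem:Y}
The following hold for integers $1\le u\le8W$.
\begin{enumerate}
\item[(a)] $Y_0(u)\ge-\frac14-O(\xi)$ and $Y_0(\lceil W\rceil)\le-\frac14+O(\xi)$. If $u\le W/2$, then $Y_0(u)\ge-O(\xi)$.
\item[(b)] For $j\ge1$, $Y_j(u)\ge-O(\xi)$ and $Y_j(U)\le O(\xi)$. If also $u>U$, then $Y_j(u)\ge\gamma-O(\xi)$.
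\end{enumerate}
\end{lem}
\begin{proof}
Put $w(u)=u+2U^{3/2}u^{-1/2}-3U$. By (\ref{eq:par}),
\begin{align*}
(u-1)\delta+2+B_u&=C+\delta w(u),\\
(u-1)\delta+1+A_u&=C-\frac1{4m}+\frac{\delta(u-W)^2}{u}.
\end{align*}
Lemma~\ref{lem:schedule} therefore gives
\begin{equation}\label{eq:Y}
Y_j(u)=m(u-1)[d(m-j)-d(m)]
+\min\Big\{m\delta w(u),\ \frac{m\delta(u-W)^2}{u}-\frac14\Big\}+O(\xi).
\end{equation}
The function $w$ is convex, $w(U)=w'(U)=0$, and $w''\ge1/(2U)$ on $[U,U+1]$. So $w\ge0$ everywhere, and $w(u)\ge1/(4U)$ for $u\ge U+1$. The second entry of the minimum is $\Omega(m)$ when $|u-W|>W/20$, and is $-\frac14+O(1/m)$ at $u=\lceil W\rceil$. This proves (a).

Let $j\ge1$. The first term of (\ref{eq:Y}) is nonnegative. When $|u-W|\le W/20$, it is at least $0.95\,\kappa W/m-o(1)=0.475-o(1)$, by (\ref{eq:d}). Hence $Y_j(u)\ge\min\{m\delta w(u),\frac15\}-O(\xi)$ for all $u$ in the range, which gives both lower bounds in (b). At $u=U$ the first term is $O(D^2/m)=O(\xi)$ and $w(U)=0$, which gives the upper bound.
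\end{proof}

We now return to the actual system. Call a slot \emph{wide} if it uses at least $m^{10}$ channels, and \emph{narrow} otherwise. Let $\mathcal E$ be the event that the following hold during the first $m^5$ slots:
\begin{enumerate}
\item[(E1)] the strong channels start good, no good channel turns bad, and no test channel changes state;
\item[(E2)] the number of good channels in each slot $t$ lies between $(1-2\eta)\mu t$ and $(1+2\eta)\mu t$;
\item[(E3)] no reserve channel gives its first good report in a narrow slot.
\end{enumerate}

\begin{lem}\label{lem:event}
Under every policy, $\Pr[\mathcal E^c]=O(m^{-7})$. Hence $\mathcal E^c$ contributes $O(\xi)$ to $\E_\pi X$.
\end{lem}
\begin{proof}
We have $\lambda_0=O(m^{-27})$. Condition (E1) fails with probability at most $(m+Nm^5)N^{-2}+nm^5\lambda_0=O(m^{-21})$.

The number of good reserve channels in slot $t\le m^5$ is binomial with mean $(N-m)\lambda_0\sum_{s=0}^{t-1}\alpha^s=\mu t(1-O(m^{-22}))$. By the Chernoff bound, its relative deviation from the mean exceeds $\eta$ with probability at most $2e^{-\eta^2\mu/4}=e^{-\Omega(m^{0.2})}$. There are only $m=o(\eta\mu)$ other channels. A union bound over $t$ handles (E2).

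A reserve channel that has never reported good has belief at most $\lambda_0t$ in slot $t$, since $T(p)\le p+\lambda_0$. So (E3) fails with probability at most $m^5\cdot m^{10}\cdot\lambda_0m^5=O(m^{-7})$. The last claim follows from $|X|=O(m^5)$.
\end{proof}

Let $J$ be the set of initially bad test channels, let $j=|J|$, and let $u$ be the first wide slot, possibly $\infty$. On $\mathcal E$, a slot $t<u$ with $t\le m^5$ uses at most $m-j$ good channels. By (\ref{eq:loss}), its \emph{excess} $e_t=\ell_t-d(m-j)$ is nonnegative.

\begin{lem}\label{lem:path}
(a) Under every policy, on $\mathcal E$, we have $X\ge m$ if $u>8W$. If $u\le8W$, then
\[
X\ge Y_j(u)+m\sum_{t<u}\beta^{t-1}e_t-O(\xi).
\]
(b) For each integer $1\le v\le8W$, there is a way to continue from slot $v$ such that $\sum_{t\ge v}\beta^{t-1}\ell_t\le\Lambda(v)+O(\eta)$ on $\mathcal E$.
\end{lem}
\begin{proof}
(a) If $u>8W$, the total discounted loss is at least $\lfloor8W\rfloor d(m)(1-O(\eta))=4-o(1)$, while $C=2+o(1)$.

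Otherwise, regard the wide slots up to $m^5$ as a schedule $u=u_1<u_2<\cdots$. In each of them only $O(m^8)$ channels are good, by (E2). So each has loss $1-O(m^{-2})$. Consider a narrow slot $t\le m^5$ whose latest preceding wide slot is $u_i$. By (E1) and (E3), every good channel it uses was already good in slot $u_i$. Its loss is therefore at least
\[
d\big((1+2\eta)\mu u_i\big)=(1-O(\eta))\,\kappa/(\mu u_i).
\]
Thus every slot from $u$ to $m^5$ loses at least $1-O(\eta)$ times its charge. Later charges have total weight $O(\eta)$, and $\Lambda(u)=O(1)$. Hence $\sum_{t\ge u}\beta^{t-1}\ell_t\ge\Lambda(u)-O(\eta)$. Adding the slots before $u$ proves the bound.

(b) Take a schedule from $v$ whose charge is at most $\Lambda(v)+\eta$. Use all $N$ channels in the scheduled slots. In the other slots, use the channels that reported good in the latest scheduled slot. By (E1), (E2) and (\ref{eq:d}), each slot from $v$ to $m^5$ loses at most $1+O(\eta)$ times its charge. The remaining slots contribute $O(\eta)$.
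\end{proof}

\subsection*{E: The structure of the optimal policy}

\begin{definition}
The \emph{nominal run} of $\pi$ is its sequence of actions when all reports from strong and test channels are good and all reports from reserve channels are bad. Let $t_i^\pi$ be the first slot of this run that uses test channel $i$, and let $u^\pi$ be its first wide slot. Either may be $\infty$.
\end{definition}

\begin{thm}\label{thm:partition}
Consider the system of Subsection C, and put $X^*=1-\frac54\prod_i(1-\varepsilon a_i)$.
\begin{enumerate}
\item[(a)] $\min_\pi\E_\pi X=X^*+\varepsilon^2\big(Q^*+O(1/D)\big)$.
\item[(b)] If $V^\pi(\vec p)\ge(1-N^{-1/5})V(\vec p)$, then $\vec t^\pi\in\{1,\dots,K\}^n$ and $Q(\vec t^\pi)=Q^*$.
\end{enumerate}
\end{thm}
\begin{proof}
Given a finite assignment $\vec t$ and $J\ne\emptyset$, let $\tau=\min_{i\in J}t_i$, and let $b$ be the number of $i\in J$ with $t_i=\tau$. Define $\Phi=b$ if $J\ne\emptyset$ and $\Phi=-\frac14$ if $J=\emptyset$. Then
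\[
\E\Phi=X^*+\E\big[(b-1)\mathbf 1\{J\ne\emptyset\}\big].
\]
The number $b-1$ is at most the number of pairs in $J$ assigned to a common slot, and the latter has expectation $\varepsilon^2Q(\vec t)$. Conversely, $b-1=1$ when $J$ is exactly one such pair $\{i,i'\}$. That event has probability at least $\varepsilon^2a_ia_{i'}(1-\varepsilon D)$. Since $Q\le D^2$,
\begin{equation}\label{eq:Phi}
\E\Phi=X^*+\varepsilon^2\big(Q(\vec t)+O(1/D)\big).
\end{equation}

\emph{Upper bound.} Take $\vec t\in\{1,\dots,K\}^n$ with $Q(\vec t)=Q^*$. In slot $s\le K$, use the strong channels and the test channels that have already reported good. If no test channel has yet reported bad, also use those with $t_i=s$. If a test channel reports bad by slot $K$, start the continuation of Lemma~\ref{lem:path}(b) in slot $U$. Otherwise use all $m$ strong and test channels until that continuation starts in slot $\lceil W\rceil$.

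Suppose that $\mathcal E$ holds. If $J\ne\emptyset$, then $\tau$ is the only slot among the first $K$ that uses bad channels, and it uses $b$ of them. By (\ref{eq:loss}) and (\ref{eq:d}), these $K$ slots lose at most
\[
\frac b{m-n}+Kd(m-n)=\frac bm+Kd(m-j)+O(D^2/m^2).
\]
So $X\le b+Y_j(U)+O(\xi)$. If $J=\emptyset$, the slots before $\lceil W\rceil$ lose at most $(\lceil W\rceil-1)d(m)+O(D^2/m^2)$, so $X\le Y_0(\lceil W\rceil)+O(\xi)$. In both cases Lemma~\ref{lem:Y} gives $X\le\Phi+O(\xi)$. By Lemma~\ref{lem:event} and (\ref{eq:Phi}),
\begin{equation}\label{eq:upper}
\min_\pi\E_\pi X\le X^*+\varepsilon^2\big(Q^*+O(1/D)\big)=-\tfrac14+o(1).
\end{equation}

\emph{Lower bound.} Fix any $\pi$ and write $\vec t=\vec t^\pi$. On $\mathcal E$, the actual actions agree with the nominal run up to and including slot $\min\{u^\pi,\min_{i\in J}t_i,m^5\}$, because all earlier reports are nominal. Call $\pi$ \emph{regular} if $t_i\le W/2<u^\pi$ for every $i$. In the pathwise bounds below we may assume $u\le8W$, since otherwise $X\ge m$ exceeds all of them.

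Suppose first that $\pi$ is not regular, and that $\mathcal E$ holds. If $J\ne\emptyset$, Lemmas~\ref{lem:Y}(b) and~\ref{lem:path}(a) give $X\ge-O(\xi)$. If $J=\emptyset$, then $u=u^\pi$, and Lemma~\ref{lem:Y}(a) gives the same bound when $u\le W/2$. In the remaining case, $J=\emptyset$, $u>W/2$, and some test channel is unused in the first $\lfloor W/2\rfloor$ slots. Each of those slots has excess at least $d(m-1)-d(m)$. Thus
\[
X\ge-\frac14+m\lfloor W/2\rfloor\frac{\kappa}{m^2}(1-o(1))-O(\xi)\ge-o(1).
\]
Therefore
\begin{equation}\label{eq:irregular}
\E_\pi X\ge-o(1)\qquad\text{if $\pi$ is not regular.}
\end{equation}

Suppose now that $\pi$ is regular, and that $\mathcal E$ holds. If $J=\emptyset$, then $X\ge-\frac14-O(\xi)$. If $J\ne\emptyset$, then $u>\tau$, and slot $\tau$ uses $b$ bad test channels and at most $m-j\le m-b$ good channels. By (\ref{eq:dilute}) and (\ref{eq:d}),
\[
e_\tau\ge d(m)+bf(m)/m-d(m-j)=b/m-O(D/m^2).
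\]
So $m\beta^{\tau-1}e_\tau\ge b-O(\xi)$. Moreover, $\tau>K$ implies $u>U$. Lemmas~\ref{lem:Y}(b) and~\ref{lem:path}(a) now give
\[
X\ge b+\gamma\mathbf 1\{\tau>K\}-O(\xi).
\]
If some $t_i$ exceeds $K$, then $\tau>K$ on the event $J=\{i\}$, which has probability at least $\varepsilon/2$. Taking expectations, and using Lemma~\ref{lem:event} and (\ref{eq:Phi}), we find that every regular $\pi$ satisfies
\begin{equation}\label{eq:regular}
\E_\pi X\ge X^*+\varepsilon^2\big(Q(\vec t)-O(1/D)\big)
+\tfrac12\gamma\varepsilon\,\mathbf 1\{\max_it_i>K\}.
\end{equation}
Here $\gamma\varepsilon=\Omega(D^{-5})$, whereas $\varepsilon^2Q^*\le D^{-6}$. So (\ref{eq:upper}), (\ref{eq:irregular}) and (\ref{eq:regular}) prove (a).

For (b), note that $V\le Pr'(0)H$. By (\ref{eq:VX}), $\E_\pi X$ exceeds its minimum by at most $mHN^{-1/5}=O(1/m)=o(\varepsilon^2)$. Then (\ref{eq:irregular}) forces $\pi$ to be regular, and (\ref{eq:regular}) forces $\max_it_i\le K$ and $Q(\vec t)\le Q^*+o(1)$. Since $Q$ takes integer values, $Q(\vec t)=Q^*$.
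\end{proof}

We can now prescribe the first action. Rank the channels by decreasing belief. The \emph{pattern} of an action is the binary word that has a $1$ for each used channel and a $0$ for each unused channel, in this order.

\begin{thm}\label{thm:pattern}
Fix $P>0$ and smooth rates. For every word $\sigma\in\{0,1\}^\nu$, $\nu\ge2$, there exist $N=\nu^{O(1)}$, parameters $0<\lambda_0<\lambda_1<1$ and $\beta<1$, and $\vec p\in[\lambda_0,\lambda_1]^N$ with the following property. The pattern of every optimal action at $\vec p$ contains $\sigma$ as a consecutive block, on channels whose beliefs are not tied with any others. The same holds for the first action of every policy with $V^\pi(\vec p)\ge(1-N^{-1/5})V(\vec p)$.
\end{thm}
\begin{proof}
Let $\bar\sigma$ be the complement of $\sigma$, and let $I$ be the set of the $\nu$ positions of ones in the word $\sigma\bar\sigma$. For $1\le i\le2\nu$, put
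\[
a_i=\begin{cases}(2\nu+1)i+1,&i\in I,\\(2\nu+1)i-1,&i\notin I.\end{cases}
\]
These numbers are positive and strictly increasing. Let $s$ and $\bar s$ be their sums over $I$ and over its complement. The offsets $\pm1$ of any subset add up to an integer in $[-\nu,\nu]$, which equals $\nu$ only for $I$. Reducing modulo $2\nu+1$ shows that $I$ is the only subset with sum $s$.

Add two larger numbers, $a_{2\nu+1}=s+2\bar s$ and $a_{2\nu+2}=2s+\bar s$. The total is now $4(s+\bar s)$, so a split into two equal parts must separate the new numbers. Hence there is exactly one such split, namely $I\cup\{2\nu+1\}$ and its complement.

Apply Theorem~\ref{thm:partition}(b) with $K=2$ and $D=O(\nu^3)$. The test channels used in slot 1 form one side of this split. On channels $1,\dots,2\nu$, which are consecutive in the ranking, the pattern is therefore $\sigma\bar\sigma$ or $\bar\sigma\sigma$. Finally, every optimal action is the first action of some optimal policy.
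\end{proof}

Take $\sigma=0101\cdots$. Then $N^{\Omega(1)}$ thresholds on the belief axis are needed to separate the used channels from the unused ones, even if the thresholds may depend on the whole vector $\vec p$. In particular, in these systems every policy that ranks the channels by a strictly increasing index of the belief, and powers an initial segment, is suboptimal. This holds however the length of the segment is chosen.

The initial beliefs can also be taken to come from an actual history. The numbers $T^s(\lambda_0)$ increase with $s$, in steps of at most $\lambda_0$, to the limit $\lambda_0/(\lambda_0+N^{-2})>1-\varepsilon$. Rounding each test belief to such a number changes every $\E_\pi X$ by $O(n\lambda_0m^5)=O(\xi)$, so Theorems~\ref{thm:partition} and~\ref{thm:pattern} still hold. The rounded vector arises when each test channel last reported bad at a suitable earlier time, and the strong and reserve channels have just reported good and bad respectively. We do not claim that the actions in this history are optimal.

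\section{Hardness of Computing the Optimal Policy}

For two and three channels, \cite{tang} and \cite{li} compute policies numerically by linear programming. The next theorem limits every method for general $N$.

\begin{thm}\label{thm:hard}
Fix a rational $P>0$ and the Shannon rates $R_k=\ln(1+P/k)$. The input consists of rational numbers $0<\lambda_0<\lambda_1<1$ and $0<\beta<1$, and a list $\vec p$ of $N$ rational beliefs in $[\lambda_0,\lambda_1]$. The following tasks are NP-hard under polynomial-time Turing reductions:
\begin{enumerate}
\item[(a)] approximating $V(\vec p)$ within a factor $1\pm N^{-1/5}$, even when all numerators and denominators are polynomially bounded in $N$;
\item[(b)] finding an optimal action at $\vec p$.
\end{enumerate}
In particular, $V$ has no fully polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$.
\end{thm}
\begin{proof}
Deciding whether given positive integers can be split into $K$ parts of equal sum is NP-hard even when the integers and $K$ are written in unary, because this problem contains 3-Partition \cite{garey}. By (\ref{eq:Q}), the value $Q^*$ determines the answer.

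Build the system of Section III-C with the least admissible $D$. Here $\kappa=P/2$, and the series for the logarithm lets us take
\[
\delta=\frac P{2m}-\frac{P^2}{3m^2}+\frac{P^3}{4m^3}.
\]
All parameters are then rational. Their numerators and denominators, and $N$ itself, are polynomially bounded in $D$. So the construction takes polynomial time.

(a) By (\ref{eq:VX}), the approximation determines $\min_\pi\E_\pi X$ to within $mHN^{-1/5}=o(\varepsilon^2)$. The number $X^*$ can be computed exactly in polynomial time. By Theorem~\ref{thm:partition}(a), rounding to the nearest integer recovers $Q^*$.

(b) Ask for an optimal action, update the beliefs with the nominal reports, and repeat for $K$ slots. All beliefs that occur have polynomial bit length. The actions obtained are the first $K$ actions of the nominal run of an optimal policy. By Theorem~\ref{thm:partition}(b), they give an assignment with $Q=Q^*$.
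\end{proof}

\section{Conclusion}

The rule of powering the best channels extends from two channels to any number when $\alpha\beta(1+\lambda_1)\le\lambda_1$, but it does not extend in general. For identical, positively correlated channels with Shannon rates and no penalties, an optimal action must contain every channel at or above its mean belief, yet further down the ranking any pattern can occur. Finding such an action is NP-hard, which confirms the intractability that \cite{tang} raised as a possibility.

Our examples are worst-case constructions. The exponents have not been optimized and $N$ is very large. Both $\beta$ and $\alpha$ tend to one, and the relative loss that we prove for ordered policies is inverse polynomial in $N$. It remains open to find the least $N$ at which ordered actions can fail, the largest fraction of throughput they can lose, and the complexity of the problem for a fixed discount factor.

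\end{document}
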